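# Clustering in Reverse and Jeffreys Divergence: Nearly Tight Trade-offs Between Running Time and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the approximability of partitioning $n$ probability distributions into $k$ clusters is determined, up to logarithmic factors, for the reverse relative entropy and the Jeffreys divergence. The governing parameter is $L=\log(1/\lambda)$, where $\lambda$ is a lower bound on the input probabilities. For the reverse relative entropy, three results are proved:

1. The best polynomial-time approximation ratio is $\Theta(L)$, unless P = NP.
2. A ratio $r\in[2,L]$ is achieved in time $\exp(O((kL/r)\log 2k))$ times a polynomial. Under Gap-ETH, the exponent cannot be $o(kL/r)$.
3. For fixed $k$, there is an approximation scheme whose running time is polynomial in $1/\lambda$. Earlier schemes are exponential in $1/\lambda$. Under Gap-ETH, a polynomial dependence is necessary already for $k=3$.

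The first two results extend to the Jeffreys divergence up to logarithmic terms, and a scheme that is quasi-polynomial in $1/\lambda$ is obtained for it. The algorithms treat the center of a sampled cluster as a Gibbs learner, whose generalization error bounds the excess clustering cost.

## I. Introduction

The relative entropy $D$ is not symmetric, so it defines three $k$-means problems. In the *forward* problem, a point $p$ pays $D(p\|c)$ to its center $c$. This problem has an $O(\log n)$-approximation [1] and is APX-hard [2].

In the *reverse* problem, the point pays $D(c\|p)$. This is the information $k$-means of Appert and Catoni [3]. It is also Bregman clustering [4] of the logits of softmax distributions.

In the *Jeffreys* problem, the point pays the sum of both terms. This objective is commonly used to cluster histograms, and its centroids are studied in [5], [6].

Existing worst-case guarantees for the last two problems are of two types. The first type concerns seeding methods [7], [8]. Their ratio is $O(\log k)$ times a power of the condition number of the divergence, which here is polynomial in $1/\lambda$. The second type concerns approximation schemes for fixed $k$, due to Ackermann, Blömer and Sohler [9] and refined in [8]. These schemes compare a Bregman divergence with a Mahalanobis distance and guess a sample whose size is proportional to the condition number. For the reverse problem, their running time is therefore exponential in $1/\lambda$. They do not cover the Jeffreys divergence, which is not a Bregman divergence. On the negative side, Bregman clustering is NP-hard [10].

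These results leave open how the complexity of the two problems depends on $\lambda$. The dependence is never negligible in high dimension, since $\lambda\le 1/d$ for distributions on $d$ symbols. The present work answers this question.

### A. Results and Techniques

The results are summarized below. Factors polynomial in $n$ and $d$ are omitted from running times.

| | Reverse | Jeffreys |
|---|---|---|
| Polynomial-time ratio | $O(L)$ | $O(L)$ |
| NP-hard ratio | $\Omega(L)$ | $\Omega(L/\log L)$ |
| Time for ratio $r\le L$ | $e^{O((kL/r)\log 2k)}$, for $r\ge2$ | the same, for $r\ge C\log(2kL)$ |
| Gap-ETH bound for ratio $r$ | $e^{\Omega(kL/r)}$ | $e^{\Omega(kL/r)}$ |
| Time for ratio $1+\varepsilon$, fixed $k,\varepsilon$ | $e^{O(L)}$ | $e^{L^{O(1/\varepsilon)}}$ |

The central fact is that $m$ random points of a cluster determine a reverse center whose expected cost is within a factor $1+O(L/m)$ of the optimum. The comparison with a Mahalanobis distance only gives $1+\mathrm{poly}(e^L)/m$.

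Several tools come from earlier work.

- The expression of a variation of empirical risk through relative entropies to a Gibbs measure is from [11], [12]. The exact generalization error of Gibbs algorithms is studied in [12], [13].
- The replace-one argument is from [14], and its combination with self-bounded gradients is from [15].
- The PAC-Bayesian step follows [16], with a prior built from part of the sample as in [17].
- The pruning procedure is a variant of those in [9], [18].
- The use of the Hellinger distance as a proxy is from [1].
- The grouping of Boolean variables in the lower bounds follows [19].

### B. Notation

Logarithms are natural, and $\log_+=\max\{\log,0\}$. The set of probability vectors on $[d]$ is $\triangle$. For $v\ge0$, let $|v|=\sum_xv(x)$. Let $\phi(a,b)=a\log(a/b)-a+b$, and define

$$D(p\|q)=\sum_x\phi(p(x),q(x)),\qquad J(p,q)=D(p\|q)+D(q\|p),\qquad h(p,q)=\|\sqrt p-\sqrt q\|_2^2 .$$

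The argument $x$ is often dropped inside sums. The following elementary bounds are used throughout:

$$(\sqrt a-\sqrt b)^2\le\phi(a,b)\le\big(2+\log_+\tfrac ab\big)(\sqrt a-\sqrt b)^2, \tag{1}$$

$$a\log^2\tfrac ab\le\big(2+\log_+\tfrac ab\big)\phi(a,b),\qquad h(p,q)\le 2h(p,c)+2h(c,q). \tag{2}$$

With $s=\sqrt{b/a}$, (1) follows from $\log s\le s-1$, from $\log s\ge 1-1/s$ for $s\ge1$, and from $-2\log s\le 1/s-s$ for $s\le1$. With $y=\log(a/b)$, the first part of (2) follows from $e^{-y}\ge1-y+y^2/2$ for $y\le0$, and from $e^{-y}\ge(2-y)/(2+y)$ for $y\ge0$.

## II. The Clustering Problems

**Definition 1 (Clustering).** An instance consists of an integer $k$ and points $p_1,\dots,p_n\in\triangle$ whose entries are at least $\lambda=e^{-L}$, with $L\ge2$. Given a dissimilarity $\delta$, the objective is to minimize

$$\sum_{i=1}^n\min_{j\le k}\delta(p_i,c_j)$$

over $c_1,\dots,c_k\in\triangle$. The *reverse problem* has $\delta(p,c)=D(c\|p)$, and the *Jeffreys problem* has $\delta=J$.

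An optimal solution has clusters $\mathcal C_j$, centers $c_j^\star$, and cluster costs $\mathrm{OPT}_j$, whose sum is $\mathrm{OPT}$.

Running times count arithmetic operations and evaluations of elementary functions. The convex minimization in Theorem 5 is solved to an accuracy that is absorbed in $\varepsilon$. Randomized algorithms succeed with probability at least $3/4$. All implied constants are universal.

A first guarantee follows from the approach in [1].

**Proposition 1.** *Both problems have a polynomial-time $O(L)$-approximation.*

*Proof.* By (1), the optimal Euclidean $k$-means cost of the vectors $\sqrt{p_i}$ is at most $\mathrm{OPT}$. Compute a constant-factor approximation [20]. Replace each center by the best point of its cluster, which at most doubles the cost. Finally, (1) gives $J(p_i,p_{i'})\le2(2+L)h(p_i,p_{i'})$. ∎

## III. Sampling and Pruning

The algorithms have two steps. The first learns one center from a few points of its cluster. The second finds such points without knowing the clusters.

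### A. Step One: Learning a Center

Fix a nonempty set $\mathcal C\subseteq[n]$, and let $S=(I_1,\dots,I_m)$ be independent and uniform on $\mathcal C$. Define

$$\Phi(c)=\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\delta(p_i,c),\qquad \Phi_S(c)=\frac1m\sum_{t=1}^m\delta(p_{I_t},c).$$

Let $\Phi^\star=\min_\triangle\Phi$, and let $c_S$ minimize $\Phi_S$ on $\triangle$. Comparing $c_S$ with a minimizer of $\Phi$ gives

$$\mathbb E\,\Phi_S(c_S)\le\Phi^\star. \tag{3}$$

Hence, the expected excess cost of $c_S$ is at most its generalization error $\mathbb E[\Phi(c_S)-\Phi_S(c_S)]$.

In the reverse problem, $c_S$ is the Gibbs measure

$$G_S(x)\propto\exp\Big(\frac1m\sum_t\log p_{I_t}(x)\Big).$$

The identity in [11, Theorem 1] and [12], applied with the counting measure as reference and the loss $-\log p_i(x)$, reads

$$\Phi_S(c)-\Phi_S(G_S)=D(c\|G_S)\qquad\text{for all }c\in\triangle. \tag{4}$$

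The Jeffreys problem requires a truncation. For $K\ge8$, let

$$\rho_K(p,c)=\phi(p,Kc)\,\mathbb 1\{p>Kc\},\qquad f_K(p,c)=\phi(p,c)-\rho_K(p,c),$$

$$\delta_K(p,c)=D(c\|p)+\sum_xf_K(p(x),c(x)).$$

Thus $J=\delta_K+\sum_x\rho_K$. The function $f_K$ is nonnegative and convex in $c$, with derivative $\max\{1-p/c,\,1-K\}$. For $p>Kc$, it equals $p\log K-(K-1)c$, which is at least $p$.

The following lemma handles samples of size at least proportional to $L$.

**Lemma 1.** *Let either $\delta(p,c)=D(c\|p)$ and $B=L+1$, or $\delta=\delta_K$ and $B=L+K$. Then all entries of $c_S$ are at least $\lambda$. If $m\ge64B$, then*

$$\mathbb E\,\Phi(c_S)\le(1+64B/m)\,\Phi^\star .$$

*Proof.* See Appendix A. ∎

For smaller samples, replacing one point can change $G_S$ by a large factor, so stability is not available. The next lemma covers this range.

**Lemma 2.** *In the reverse problem, for all $m\ge2$,*

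$$\mathbb E\,\Phi(G_S)\le\Big(90+\frac{4L}{m-1}\Big)\Phi^\star,\qquad \mathbb E\,\frac1{|\mathcal C|}\sum_{i\in\mathcal C}h(p_i,G_S)\le10\,\Phi^\star .$$

*Proof.* See Appendix B. ∎

Lemma 1 for $m\ge64(L+1)$ and Lemma 2 for smaller $m$ give the following theorem.

**Theorem 1.** *In the reverse problem, $\mathbb E\,\Phi(G_S)\le(1+O(L/m))\,\Phi^\star$ for all $m\ge2$.*

The order $L/m$ cannot be improved for $m\le L$. Let a fraction $1/(4m)$ of the points equal $(1-\lambda,\lambda)$, and let the others equal $(1/2,1/2)$. Then $\Phi^\star\le\log2$. With probability at least $3/4$, the measure $G_S$ is uniform and costs $\Omega(L/m)$.

### B. Step Two: Finding the Samples

Let $\delta$ be any nonnegative dissimilarity. Fix a partition $\mathcal C_1,\dots,\mathcal C_k$, budgets $b_1,\dots,b_k\ge0$, and $\varepsilon\in(0,1]$. Set $\alpha=\varepsilon/(10k)$.

**Definition 2 (Admissible rule).** A rule maps a set $\mathcal U\subseteq[n]$ and $m$ indices to a center $c$. It is *admissible* if the following holds for all $j$ and all nonempty $\mathcal U$ with $|\mathcal C_j\cap\mathcal U|\ge\alpha|\mathcal U|$. When the indices are independent and uniform on $\mathcal C_j\cap\mathcal U$, with probability at least $1/2$,

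$$\sum_{i\in\mathcal C_j\cap\mathcal U}\delta(p_i,c)\le b_j. \tag{5}$$

**Lemma 3.** *Given an admissible rule, a list of candidates can be generated with $(2k/\varepsilon)^{O(km)}\mathrm{poly}(n,d)$ operations and calls to the rule. With probability at least $3/4$, one candidate consists of pairs $(\mathcal U_j,c_j)$, for $j$ in a subset of $[k]$, such that:*

*(a) the set $\mathcal C_j'=\mathcal C_j\cap\mathcal U_j$ has size at least $\alpha|\mathcal U_j|$, and $\sum_{i\in\mathcal C_j'}\delta(p_i,c_j)\le b_j$;*

*(b) the remaining points satisfy*

$$\sum_{i\notin\bigcup_j\mathcal C_j'}\ \min_{j:\,i\in\mathcal U_j}\delta(p_i,c_j)\le\varepsilon\sum_jb_j .$$

*In particular, that candidate costs at most $(1+\varepsilon)\sum_jb_j$.*

*Proof.* Let $n_l=\lfloor n/2^l\rfloor$ and $\mathcal V_0=[n]$. Consider first an ideal process that knows the partition.

At level $l$, it processes every unprocessed $j$ with $|\mathcal C_j\cap\mathcal V_l|\ge\alpha n_l$. For such $j$, it sets $\mathcal U_j=\mathcal V_l$ and obtains $c_j$ from a sample of $\mathcal C_j\cap\mathcal V_l$. It then lets $\mathcal V_{l+1}$ consist of the $n_{l+1}$ points of $\mathcal V_l$ that are farthest from the current centers. It stops when $n_l=0$. At least one cluster is processed at level $0$, and (a) holds with probability at least $2^{-k}$.

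Assume (a). Give each $i\in\mathcal C_j'$ the charge $\delta(p_i,c_j)$. Let $\mathcal N_l=\mathcal V_l\setminus\mathcal V_{l+1}$. Fewer than $\alpha kn_l=\varepsilon n_l/10$ points of $\mathcal V_l$ belong to clusters that are unprocessed after level $l$. These include all uncharged points of $\mathcal N_l$.

If such a point exists, then $n_l>10$ and $|\mathcal N_{l+1}|\ge(n_l-1)/4\ge n_l/5$. Hence, at least $n_l/10$ points of $\mathcal N_{l+1}$ belong to clusters processed by level $l$. The charge of each of them is at least the distance from any point of $\mathcal N_l$ to the centers available at level $l$. The uncharged points of $\mathcal N_l$ therefore cost at most $\varepsilon$ times the total charge in $\mathcal N_{l+1}$. Summing over $l$ gives (b).

The actual algorithm guesses the nondecreasing sequence of levels at which centers are created. There are at most $2^{k+1}n$ such sequences. It then samples from $\mathcal V_l$ in place of $\mathcal C_j\cap\mathcal V_l$. Each sampled index loses a factor of at most $1/\alpha$ in probability relative to the ideal process. One trial thus succeeds with probability at least $\alpha^{km}/(2^{2k+1}n)$. Independent repetitions complete the proof. ∎

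## IV. Algorithms for the Reverse Problem

**Theorem 2.** *For $\varepsilon\in(0,1]$ and $m\ge2$, the reverse problem can be approximated within $(1+\varepsilon)(1+O(L/m))$ in time $(2k/\varepsilon)^{O(km)}\mathrm{poly}(n,d)$.*

*Proof.* The optimal one-center cost of a subset of $\mathcal C_j$ is at most $\mathrm{OPT}_j$. Apply Theorem 1, and then Markov's inequality to $\Phi(G_S)-\Phi^\star\ge0$. This shows that the rule $S\mapsto G_S$ is admissible with $b_j=(1+O(L/m))\mathrm{OPT}_j$. Return the cheapest candidate from Lemma 3. ∎

Choosing $m$ of order $L/\varepsilon$ or $L/r$ gives the following corollary.

**Corollary 1.** *The reverse problem has a $(1+\varepsilon)$-approximation in time*

$$(1/\lambda)^{O((k/\varepsilon)\log(2k/\varepsilon))}\,\mathrm{poly}(n,d).$$

*For $2\le r\le L$, it has an $r$-approximation in time $\exp(O((kL/r)\log2k))\,\mathrm{poly}(n,d)$.*

In particular, for fixed $k$ there is a polynomial-time approximation scheme whenever $1/\lambda$ is polynomial in $n$ and $d$. This covers add-one smoothed histograms with polynomially bounded counts.

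## V. Algorithms for the Jeffreys Problem

A small sample misses symbols that are likely under only a few points, and the forward term penalizes such omissions. The remedy is to raise the sampled center on these symbols.

For a positive $c\in\triangle$ and $v\in[0,1]^d$, let $c\vee v$ be the coordinatewise maximum, and let $c\oplus v=(c\vee v)/|c\vee v|$.

**Lemma 4.** *Every input point $p$ satisfies*

$$J(p,c\oplus v)\le\delta_K(p,c)+(L+1)|v|+\sum_x\rho_K(p,c\vee v). \tag{6}$$

*Moreover, $\rho_K$ is nonincreasing in its second argument, and for scalars $0<z\le z'$,*

$$\rho_K(p,z)\le\rho_K(p,z')+p\,\mathbb 1\{p>Kz\}\log(z'/z). \tag{7}$$

*Proof.* Let $c'=c\vee v$ and $Z=|c'|\ge1$. Then

$$J(p,c'/Z)=\sum p\log\frac p{c'}+\frac1Z\sum c'\log\frac{c'}p\le\sum\big[\phi(p,c')+\phi(c',p)\big],$$

because the second sum is nonnegative by the log-sum inequality. On $(0,1]$, the derivative of $z\mapsto\phi(z,p)+f_K(p,z)$ is at most $L+1$. This proves (6).

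The derivative of $\rho_K(p,z)$ with respect to $\log z$ is $-(p-Kz)_+$, which proves the remaining claims. ∎

Taking $z'=p$ in (7) gives, for all $z>0$,

$$\rho_K(p,z)\le p\,\mathbb 1\{p>Kz\}\log(p/z). \tag{8}$$

### A. The Trade-off

**Theorem 3.** *For $m\ge2$, the Jeffreys problem can be approximated within $O(L/m+\log(2kL))$ in time $(2k)^{O(km)}\mathrm{poly}(n,d)\log L$.*

*Proof.* By Proposition 1, trying $O(\log L)$ values yields a number $T\in[\mathrm{OPT},2\,\mathrm{OPT}]$. The same proposition solves the case $\mathrm{OPT}=0$. Take $\varepsilon=1$, $\alpha=1/(10k)$, and $K=8$.

*The rule.* Given $\mathcal U$ and $S$, let $G=G_S$ and $\tau=T/|\mathcal U|$, and define

$$u_i=p_i\mathbb 1\{p_i>8G\},\qquad\omega_i=\min\{1,\tau/|u_i|\},\qquad v=\frac1{kL|\mathcal U|}\sum_{i\in\mathcal U}\omega_iu_i ,$$

with $\omega_i=1$ if $u_i=0$. The rule outputs $G\oplus v$. Note that $|v|\le\tau/(kL)$.

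*The sample.* Let $\mathcal C=\mathcal C_j\cap\mathcal U$ have size at least $\alpha|\mathcal U|$, and let $\operatorname{avg}$ denote the average over $\mathcal C$. Write $c^\star=c_j^\star$ and $A=\operatorname{avg}J(p_i,c^\star)\le\tau/\alpha$. By Lemma 2 and Markov's inequality, with probability at least $1/2$,

$$\operatorname{avg}D(G\|p_i)=O(1+L/m)A,\qquad\operatorname{avg}h(p_i,G)\le40A .$$

Assume this event. If $a>8b$, then $a\le2.4(\sqrt a-\sqrt b)^2$. Together with (1), this gives $\delta_8(p_i,G)\le6D(G\|p_i)$ and $\operatorname{avg}|u_i|=O(A)$. For $\mathcal X=\{x:c^\star(x)>8G(x)\}$, it also gives $c^\star(\mathcal X)\le2.4\,h(G,c^\star)=O(A)$.

*The last term of (6).* Outside $\mathcal X$, it holds that $\rho_8(p_i,G)\le\phi(p_i,c^\star)$, which contributes at most $A$ on average. On $\mathcal X$, let $\bar u=\operatorname{avg}u_i$. By (8),

$$\rho_8(p_i,G\vee v)\le u_i\log_+\frac{u_i}{c^\star}+u_i\log_+\frac{c^\star}{\bar u}+u_i\log_+\frac{\bar u}v. \tag{9}$$

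Each term is now summed over $\mathcal X$ and averaged.

The first term has sum $e_i\le D(p_i\|c^\star)+|u_i|$, whose average is $O(A)$. The second contributes at most $c^\star(\mathcal X)=O(A)$.

For the third, note that $v\ge\frac\alpha{kL}\operatorname{avg}(\omega_iu_i)$. Jensen's inequality at each coordinate, with weights proportional to $u_i(x)$, bounds its contribution by

$$O(A)\log\frac{kL}\alpha+\operatorname{avg}\Big[y_i\log\frac1{\omega_i}\Big],\qquad y_i=\sum_{x\in\mathcal X}u_i(x).$$

If $\omega_i<1$ and $y_i>0$, then

$$y_i\log\frac1{\omega_i}=y_i\log\frac{|u_i|}{y_i}+y_i\log\frac{y_i}{c^\star(\mathcal X)}+y_i\log\frac{c^\star(\mathcal X)}\tau\le|u_i|+e_i+O(\log2k)\,|u_i| .$$

Here the middle term is bounded by the log-sum inequality, and the last one by $c^\star(\mathcal X)=O(\tau/\alpha)$. Hence, (9) contributes $O(A\log(2kL))$.

*Conclusion.* Since $|\mathcal C|A\le\mathrm{OPT}_j$ and $|\mathcal C|(L+1)|v|\le2T/k$, the rule is admissible for $J$ with

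$$b_j=O(L/m+\log(2kL))\,\mathrm{OPT}_j+2T/k.$$

Lemma 3 completes the proof. ∎

**Theorem 4.** *There is a constant $C$ such that, for $C\log(2kL)\le r\le L$, the Jeffreys problem has an $r$-approximation in time $\exp(O((kL/r)\log2k))\,\mathrm{poly}(n,d)\log L$.*

*Proof.* Take $m$ of order $L/r$ in Theorem 3. ∎

### B. An Approximation Scheme

**Theorem 5.** *For $\varepsilon\in(0,1]$, the Jeffreys problem has a $(1+\varepsilon)$-approximation in time $\exp\big((2kL/\varepsilon)^{O(1/\varepsilon)}\big)\mathrm{poly}(n,d)$.*

*Proof.* It suffices to obtain the ratio $1+O(\varepsilon)$. Set

$$\alpha=\frac\varepsilon{10kL},\qquad\eta=\alpha^2,\qquad K=\eta^{-3/\varepsilon},\qquad m=\Big\lceil\frac{128(L+K)}\varepsilon\Big\rceil .$$

*The algorithm.* By Lemma 1 and Markov's inequality, the rule $S\mapsto c_S$ is admissible for $\delta_K$ with

$$b_j=(1+\varepsilon)\sum_{i\in\mathcal C_j}\delta_K(p_i,c_j^\star)\le2\,\mathrm{OPT}_j.$$

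Apply Lemma 3 with accuracy $\varepsilon/L$. For each candidate, define

$$s_i=\min_{j:\,i\in\mathcal U_j}\delta_K(p_i,c_j),\qquad\mathcal P_j=\{i\in\mathcal U_j:\delta_K(p_i,c_j)\le(L+1)s_i\},$$

$$u_{ij}=p_i\mathbb 1\{p_i>Kc_j\},\qquad v_j=\frac\eta{|\mathcal U_j|}\sum_{i\in\mathcal P_j}u_{ij}.$$

Replace each $c_j$ by $c_j\oplus v_j$, and return the candidate of least Jeffreys cost.

*The assignment.* Consider the successful candidate, for which $\sum_is_i\le4\,\mathrm{OPT}$. Assign each $i\in\mathcal C_j'\cap\mathcal P_j$ to $j$. Assign every other point to an index attaining $s_i$. Only points of $\mathcal U_j$ are assigned to $j$.

Since $|u_{ij}|\le\delta_K(p_i,c_j)$, the middle terms of (6) sum to at most

$$(L+1)\sum_j|\mathcal U_j||v_j|\le4k\eta(L+1)^2\,\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}.$$

These terms are omitted below.

*Points assigned through $s_i$.* By (8) and $c_j\ge\lambda$, such a point pays at most $(L+1)s_i$. By Lemma 3(b), the points outside $\bigcup_j\mathcal C_j'$ pay at most $4\varepsilon\,\mathrm{OPT}$ in total. A point of $\mathcal C_j'\setminus\mathcal P_j$ pays at most $\delta_K(p_i,c_j)$, by the definition of $\mathcal P_j$.

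*Points of $\mathcal C_j'\cap\mathcal P_j$.* Such a point pays $\delta_K(p_i,c_j)$ plus the last term of (6). Two applications of (7) give

$$\rho_K(p_i,c_j\vee v_j)\le\rho_K(p_i,c_j^\star)+2\log\tfrac1\eta\;p_i\mathbb 1\{p_i>K\eta^2c_j^\star\}+u_{ij}\log_+\frac{\eta^2c_j^\star}{c_j\vee v_j}. \tag{10}$$

If $p_i>K\eta^2c_j^\star$, then

$$\phi(p_i,c_j^\star)\ge p_i\big(\log(K\eta^2)-1\big)\ge\frac{p_i}{2\varepsilon}\log\tfrac1\eta.$$

The second terms of (10) therefore sum to at most $4\varepsilon\,\mathrm{OPT}$.

The third term vanishes outside $\mathcal X_j=\{c_j<\eta^2c_j^\star\}$. By (1) and (2),

$$c_j^\star(\mathcal X_j)\le4h(c_j,c_j^\star)\le\frac{8(b_j+\mathrm{OPT}_j)}{|\mathcal C_j'|}\le\frac{24\,\mathrm{OPT}_j}{\alpha|\mathcal U_j|}.$$

Hence, the third terms for cluster $j$ sum to at most

$$\frac{|\mathcal U_j|}\eta\sum_{x\in\mathcal X_j}v_j\log_+\frac{\eta^2c_j^\star}{v_j}\le\eta|\mathcal U_j|\,c_j^\star(\mathcal X_j)\le24\alpha\,\mathrm{OPT}_j .$$

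*Conclusion.* The remaining terms sum to at most

$$\sum_jb_j+\sum_j\sum_{i\in\mathcal C_j}\sum_x\rho_K(p_i,c_j^\star)\le(1+\varepsilon)\,\mathrm{OPT}. \qquad ∎$$

## VI. Lower Bounds

The reductions start from the following problem, for suitable constants $\gamma\in(0,1)$ and $\beta\in\mathbb N$. The input is a 3-CNF formula on $N$ variables, each occurring in at most $\beta$ clauses. The task is to decide whether the formula is satisfiable, or every assignment violates at least $\gamma N$ clauses.

This problem is NP-hard [21], [22]. The randomized Gap Exponential Time Hypothesis (Gap-ETH) [23], [24], combined with the occurrence reduction in [22], asserts that it has no randomized algorithm with running time $O(2^{\sigma N})$, for some $\sigma>0$.

For a nonempty set $\mathcal A\subseteq[d]$, let $p_{\mathcal A}\in\triangle$ equal $\lambda$ outside $\mathcal A$ and be constant on $\mathcal A$. Below, $\lambda$ is a power of $1/2$ with $\lambda d\le1/2$, so $p_{\mathcal A}\ge1/(2|\mathcal A|)$ on $\mathcal A$. Since the entropy of $c$ is at most $\log d$,

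$$J(p_{\mathcal A},c)\ge D(c\|p_{\mathcal A})\ge L\,c([d]\setminus\mathcal A)-\log d. \tag{11}$$

### A. An Arbitrary Number of Clusters

One construction gives both the hardness of approximation and the trade-off.

**Lemma 5.** *Let $N=kt$, $d=k2^t$, and $L\ge(4\beta/\gamma)\log d$. A formula can be mapped, in time $\mathrm{poly}(N,d,L)$, to an instance with $n\le2\beta N$ points such that:*

*(a) if the formula is satisfiable, the reverse cost is $O(Nt)$ and the Jeffreys cost is $O(N(t+\log L))$;*

*(b) if every assignment violates at least $\gamma N$ clauses, both costs are at least $\gamma NL/2$.*

*Proof.* Split the variables into $k$ groups of size $t$. A symbol is a pair formed by a group and an assignment to its variables. There are two types of points.

- For each clause, include $p_{\mathcal A}$, where $\mathcal A$ is the set of symbols that satisfy one of its literals.
- For each group, include $\beta t$ copies of $p_{\mathcal A}$, where $\mathcal A$ is the set of symbols of that group.

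All these sets have size at most $3\cdot2^t$. A symbol *covers* the point $p_{\mathcal A}$ if it lies in $\mathcal A$.

(a) A satisfying assignment selects one symbol per group, and these symbols cover all points. Assign each point to a selected symbol $x$ that covers it. Each cluster has at most $2\beta t$ points. The unit mass $e_x$ has reverse cost at most $\log(6\cdot2^t)\le t+2$ per point.

For the Jeffreys problem, use $c=(1-1/L)e_x+\bar p/L$, where $\bar p$ is the mean of the cluster. Convexity gives $D(c\|p_i)\le t+3$. The bound $c\ge p_i/(2\beta tL)$ gives $D(p_i\|c)\le\log(2\beta tL)$.

(b) First, any set of at most $k$ symbols leaves at least $\gamma N$ points uncovered. Suppose that $g$ groups contain none of these symbols. Their $g\beta t$ points are uncovered, and at most $g$ groups contain two or more symbols. Take an assignment that agrees with the symbol in each group containing exactly one. It violates at least $\gamma N$ clauses. At most $g\beta t$ of those clauses meet a group with two or more symbols, and the others are uncovered. This proves the claim.

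Now consider any clustering. In each cluster, $\sum_ic([d]\setminus\mathcal A_i)$ is linear in $c$, so it is minimized by a unit mass. By (11) and the claim, the cost is at least $\gamma NL-2\beta N\log d\ge\gamma NL/2$. ∎

Taking $t=1$ gives the following theorem, which matches Proposition 1.

**Theorem 6.** *There is a constant $c>0$ such that it is NP-hard to approximate the reverse problem within $cL$, or the Jeffreys problem within $cL/\log L$. This holds for every efficiently computable choice of $L$ between $(4\beta/\gamma)\log d$ and $\mathrm{poly}(d)$.*

Taking $t$ large matches Corollary 1 and Theorem 4.

**Theorem 7.** *Assume Gap-ETH. There is $\kappa>0$ with the following property. Let $r=r_0L^\theta$ for constants $r_0\ge1$ and $\theta\in[0,1)$, and let $a\ge1$. For every sufficiently large fixed $k$, neither problem has an $r$-approximation with running time $O\big((ndL)^a\exp(\kappa kL/r)\big)$.*

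*Proof.* Pad $N$ to a multiple of $k$. For large $N$, this reduces $\gamma$ by a factor of at most two. Let $t=N/k$. Let $L$ be the smallest multiple of $\log2$ with $L/r\ge C_1t$, where $C_1$ is a large constant depending only on $\beta$ and $\gamma$.

For large $N$, it holds that $L/r\le2C_1t$ and $\log L\le t$, and Lemma 5 applies. The ratio between its two cases is $\Omega(L/t)$, which exceeds $r$ when $C_1$ is large. The assumed algorithm thus decides the formula in time

$$\mathrm{poly}(N)\,2^{O(aN/k)}\exp(2\kappa C_1N).$$

For $\kappa=\sigma/(8C_1)$ and large $k$, this contradicts Gap-ETH. ∎

### B. Three Clusters

In Theorem 7, the number of clusters grows with the exponent $a$. The next theorem shows that a power of $1/\lambda$ is needed in Corollary 1 even for $k=3$.

**Theorem 8.** *There is $\varepsilon_0>0$ such that approximating the reverse problem with $k=3$ within $1+\varepsilon_0$ is NP-hard. Under Gap-ETH, there is $\kappa>0$ such that this ratio cannot be achieved in time $\lambda^{-\kappa}\mathrm{poly}(n,d,L)$.*

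*Proof.* See Appendix C. ∎

## VII. Conclusions and Final Remarks

The difficulty of clustering in reverse relative entropy is governed by the logarithm of the smallest input probability. The ratio $r$ costs time exponential in $kL/r$. The extremes of this trade-off are a scheme polynomial in $1/\lambda$ and an optimal polynomial-time ratio of order $L$. The Jeffreys problem obeys the same trade-off once $r$ exceeds a multiple of $\log(2kL)$.

Three gaps remain:

1. The exponents in the upper and lower bounds on the running time differ by a factor $\log 2k$.
2. The polynomial-time ratio of the Jeffreys problem is determined only up to a factor $\log L$.
3. Theorem 5 is quasi-polynomial in $1/\lambda$, and it is not shown here that a polynomial dependence is possible.

No claim is made about the forward problem.

## Appendix A: Proof of Lemma 1

Let $f=0$ in the reverse case and $f=f_K$ otherwise. Write $\delta(p,c)=\sum_x[\phi(c,p)+f(p,c)]$. Its gradient in $c$ is

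$$g_p(c)=\log(c/p)+\partial_cf(p,c).$$

This gradient tends to $-\infty$ at zero. Hence, $c_S$ is positive, and the sample average of $g_{p_{I_t}}(c_S)$ is a constant vector with value $\mu_S$.

**Lower bound on the entries.** It holds that $\sum c\,\partial_cf\ge0$, since $c\,\partial_cf_K\ge c-p$. Averaging the optimality condition against $c_S$ thus gives $\mu_S\ge0$. At a coordinate with $c_S(x)<\lambda$, every gradient would be negative. Therefore, $c_S\ge\lambda$.

**Replacing one point.** Let $S'$ be obtained from $S$ by replacing $I=I_1$ with an independent copy $I'$. Write $c=c_S$ and $c'=c_{S'}$.

The optimality condition has the form $\log c(x)+\psi_{S,x}(c(x))=\mu_S$. Here $\psi_{S,x}$ is nondecreasing, and $|\psi_{S,x}-\psi_{S',x}|\le B/m$. A coordinate with $c'\le c$ exists, and it shows that $\mu_{S'}-\mu_S\le B/m$. At any coordinate with $c'\ge c$, it follows that $\log(c'/c)\le2B/m\le\log2$.

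By symmetry, $c/c'\in[1/2,2]$. Since $(a-b)\log(a/b)\ge(a-b)^2/\max\{a,b\}$,

$$\sum\frac{(c-c')^2}c\le2J(c,c'),\qquad\sum\frac{(c-c')^2}{c'}\le2J(c,c'). \tag{12}$$

The function $\Phi_S$ is the negative entropy plus a convex function. Hence, (4) extends to the inequality $\Phi_S(q)-\Phi_S(c_S)\ge D(q\|c_S)$. Adding this inequality for $S$ and for $S'$ gives

$$mJ(c,c')\le Z,\qquad Z=\delta(p_I,c')-\delta(p_I,c)+\delta(p_{I'},c)-\delta(p_{I'},c'). \tag{13}$$

**Self-bounded gradients.** Let $q\in\triangle$ be positive. By (2), $\sum q\log^2(q/p)\le(2+L)D(q\|p)$. At each coordinate, let $z=\min\{p/q,K\}$. By (1),

$$q\,(\partial_cf_K)^2=q(z-1)^2\le4Kq(\sqrt z-1)^2\le4Kf_K(p,q).$$

In both cases, it follows that

$$\sum q\,g_p(q)^2\le8B\,\delta(p,q). \tag{14}$$

**Conclusion.** Let $Y=\delta(p_I,c')+\delta(p_{I'},c)$. Convexity, the Cauchy–Schwarz inequality, (12), and (14) give

$$Z\le\langle g_{p_I}(c'),c'-c\rangle+\langle g_{p_{I'}}(c),c-c'\rangle\le\sqrt{32B\,J(c,c')\,Y}.$$

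Together with (13), this yields $Z\le32BY/m$.

By exchangeability, $\mathbb EY=2\,\mathbb E\Phi(c_S)$ and $\mathbb EZ=2\,\mathbb E[\Phi(c_S)-\Phi_S(c_S)]$. Using (3),

$$\mathbb E\Phi(c_S)\le\Phi^\star+\frac{32B}m\,\mathbb E\Phi(c_S).$$

Rearranging, with $32B/m\le1/2$, completes the proof. ∎

## Appendix B: Proof of Lemma 2

The first sampled point $\pi=p_{I_1}$ serves as a prior. Let $\operatorname{avg}$ denote the average over $i\in\mathcal C$. Exchangeability and (3) give the first bound below. The second follows from (1) and (2), applied through a minimizer of $\Phi$:

$$\mathbb E\,D(G_S\|p_{I_t})\le\Phi^\star\ \text{ for all }t,\qquad\mathbb E\operatorname{avg}h(\pi,p_i)\le4\Phi^\star. \tag{15}$$

Since $h(G_S,p_i)\le2D(G_S\|\pi)+2h(\pi,p_i)$, the second claim of the lemma follows.

For the first claim, define the auxiliary loss

$$Y_i(x)=\Big(\log\frac{\pi(x)}{p_i(x)}-2\Big)_+\in[0,L].$$

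The elementary bound $a(|\log(a/b)|-1)_+\le\phi(a,b)$ gives, for all positive $c\in\triangle$,

$$\langle c,Y_i\rangle\le D(c\|\pi)+D(c\|p_i). \tag{16}$$

Conversely, let $y=\log(c/p_i)$ at a given coordinate. If $y\le6$, then (1) gives $\phi(c,p_i)\le8(\sqrt c-\sqrt{p_i})^2$. If $y>6$, then

$$\phi(c,p_i)\le cy\le2c(y-3)\le2\phi(c,\pi)+2cY_i.$$

Hence,

$$D(c\|p_i)\le8h(c,p_i)+2D(c\|\pi)+2\langle c,Y_i\rangle. \tag{17}$$

Let $\bar Y=\operatorname{avg}Y_i$, and define

$$W(x)=\frac1L\sum_{t=2}^m\Big(\frac{\bar Y(x)}2-Y_{I_t}(x)\Big).$$

A random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Therefore, $\mathbb E[e^{W(x)}\mid I_1]\le1$ for every $x$.

The Gibbs variational inequality gives $\langle G_S,W\rangle\le D(G_S\|\pi)+\log\langle\pi,e^W\rangle$. By Jensen's inequality and (15), $\mathbb E\langle G_S,W\rangle\le\Phi^\star$. By (15) and (16), $\mathbb E\langle G_S,Y_{I_t}\rangle\le2\Phi^\star$. Consequently,

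$$\mathbb E\langle G_S,\bar Y\rangle\le\Big(4+\frac{2L}{m-1}\Big)\Phi^\star .$$

Averaging (17) with $c=G_S$ gives

$$\mathbb E\Phi(G_S)\le\Big(80+2+8+\frac{4L}{m-1}\Big)\Phi^\star. \qquad ∎$$

## Appendix C: Proof of Theorem 8

**The graph.** Apply the standard reduction from 3-SAT to vertex cover. It has an edge for each variable, a clique for each clause, and an edge joining each occurrence to its literal. A cover that exceeds the target size by $b$ yields an assignment violating at most $\beta b$ clauses.

Subdivide every edge twice. This raises the minimum size of a cover by exactly the original number of edges. It also provides a proper coloring with classes $\mathcal V_1,\mathcal V_2,\mathcal V_3$.

Let $\nu=\Theta(N)$ be the total number of vertices and edges of the resulting graph. For some $s\le\nu$ and a constant $\theta\in(0,1]$, the minimum cover has size at most $s$ in the satisfiable case, and at least $s+\theta\nu$ in the other case.

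**The instance.** Fix a small constant $\eta>0$, and let $N$ be large. Set $Q=\lceil\nu/\eta\rceil$ and $M=\lceil Q/\eta\rceil$. Let $L$ be the least multiple of $\log2$ that is at least $2M/\eta$.

The symbols form three disjoint blocks $\mathcal B_j\supseteq\mathcal V_j$, each of size $Q$. There are two types of points.

- For each $j$, include $M$ copies of the *anchor* $p_{\mathcal B_j}$.
- For each edge $uv$ with colors $j$ and $j'$, include $p_{\mathcal A}$ with $\mathcal A=(\mathcal B_j\cup\mathcal B_{j'})\setminus\{u,v\}$.

The parameters $n$, $d$, and $L$ are all $O(N)$.

**A small cover gives a small cost.** Let $\mathcal W$ be a cover of size at most $s$, and let $c_j$ be uniform on $\mathcal B_j\setminus\mathcal W$. Each copy of anchor $j$ pays at most

$$-\log\Big(1-\frac{|\mathcal W\cap\mathcal B_j|}Q\Big)+2\lambda d\le\frac{|\mathcal W\cap\mathcal B_j|}{(1-\eta)Q}+2\lambda d .$$

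An edge is assigned to the color of an endpoint in $\mathcal W$, and it pays at most $\log(4/(1-\eta))\le2$. Since $M/Q\ge1/\eta$, the total cost is at most $(M/Q)(s+5\eta\nu)$.

**A small cost gives a small cover.** Suppose that some solution costs at most $(M/Q)(s+\theta\nu/2)$, which is at most $2\eta M$. Then anchor $j$ has a center $c_j$ with $D(c_j\|p_{\mathcal B_j})\le2\eta$. By (11), $c_j(\mathcal B_j)>1/2$. These three centers are therefore distinct, and there are no others.

Let $\mathcal W=\bigcup_j\{v\in\mathcal V_j:c_j(v)\le\eta/Q\}$. The entries of an anchor on its block lie in $[(1-\eta)/Q,\,1/Q]$. Hence, each $v\in\mathcal W$ contributes at least $(1-\eta')M/Q$ to the cost of the anchors, where $\eta'=2\eta+\eta\log(1/\eta)$.

Consider an edge with no endpoint in $\mathcal W$. If it is assigned to the color $j$ of an endpoint $v$, it pays at least

$$\phi(c_j(v),\lambda)\ge\frac\eta Q\Big(L-1-\log\frac Q\eta\Big)\ge\frac MQ .$$

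If it is assigned to the third color, it pays at least $L/2-\log d\ge M/Q$, by (11).

Adding one endpoint of each such edge to $\mathcal W$ gives a cover of size at most $(s+\theta\nu/2)/(1-\eta')$. For small $\eta$, this is less than $s+\theta\nu$.

**Conclusion.** Choose $\eta$ small enough that also $\eta\le\theta/20$. The optimal cost is then at most $(M/Q)(s+\theta\nu/4)$ in the satisfiable case, and more than $(M/Q)(s+\theta\nu/2)$ in the other case. The ratio exceeds $1+\theta/5$, which proves NP-hardness. Since $1/\lambda=e^{O(N)}$, the claim under Gap-ETH follows for a sufficiently small $\kappa$. ∎
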